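\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cT}{{\cal T}}
\newcommand{\sign}{{\rm sign}}
\newcommand{\1}{{\bf 1}}
\spnewtheorem{lem}{Lemma}{\bfseries}{\itshape}

\begin{document}

\title{Exact individual rates of classification on H\"older classes,
with and without low noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}\noindent
We study binary classification on $[0,1]^d$ when the conditional
probability function is $\beta$-H\"older, the margin assumption holds with
exponent $\alpha\geq0$, and no lower bound on the design density is assumed.
The minimax rate is $n^{-\psi}$ with
$\psi=\beta(1+\alpha)/(\beta(2+\alpha)+d)$. We construct one classifier,
depending only on $d$, whose excess risk $e_n$ is $o(n^{-\psi})$ under every
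fixed distribution of the model. More precisely, $\sum_n e_n^{1/\psi}$ is
uniformly bounded over the model if $\alpha>0$, and $\sum_n n^{\psi-1}e_n$
is uniformly bounded if $\alpha=0$. Both conditions are exact. Given any
classifier and any nonincreasing sequence for which the series converges, a
single distribution keeps the excess risk above a constant multiple of this
sequence at all sample sizes. For $\alpha>0$, this converse requires the
constant in the margin assumption to be large enough.
\end{abstract}

\section{Introduction}

Let $(X,Y)$ take values in $[0,1]^d\times\{-1,1\}$ and have law $\pi$. Write
$\mu$ for the law of $X$, and put $\eta(x)=\PP(Y=1|X=x)$ and $g=2\eta-1$.
The sample $D_n$ consists of the first $n$ terms of an infinite sequence
$(X_i,Y_i)$ of independent copies of $(X,Y)$.

The risk of a measurable $f:[0,1]^d\to\{-1,1\}$ is $R(f)=\PP(Y\neq f(X))$.
Its minimum $R^*$ is reached at $f^*=\sign(g)$, where $\sign(0)=1$, and
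$R(f)-R^*=\int|g|\1_{\{f\neq f^*\}}d\mu$. By a {\it classifier} we mean a
sequence $\hat f=(\hat f_n)_{n\geq1}$ of such functions, with $\hat f_n$
built from $D_n$. Its {\it excess risk} is
$$e_n(\hat f,\pi)=\E[R(\hat f_n)-R^*].$$

For $\beta,L>0$, let $\lfloor\beta\rfloor$ be the largest integer strictly
below $\beta$. The {\it H\"older class} $\Sigma(\beta,L)$ consists of the
functions $\eta$ on $[0,1]^d$ with $\lfloor\beta\rfloor$ continuous
derivatives whose Taylor polynomials $\eta_x$ of degree
$\lfloor\beta\rfloor$ satisfy $|\eta(y)-\eta_x(y)|\leq L\|x-y\|^\beta$ for
all $x,y$. We use the low noise condition in the form given in \cite{at:07}.

\smallskip\noindent{\it {\bf (M$_\alpha$) Margin assumption.} For every
$t>0$, $\mu(0<|g|\leq t)\leq c_0t^\alpha$.}\smallskip

\noindent For $\alpha>0$, the model $\cP(\alpha,\beta)$ is the set of all
$\pi$ which satisfy (M$_\alpha$) and have $\eta\in\Sigma(\beta,L)$. The model
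$\cP(0,\beta)$ only requires $\eta\in\Sigma(\beta,L)$. In both cases $\mu$
is arbitrary. Throughout,
$$\omega=\beta(2+\alpha)+d\quad\mbox{and}\quad
\psi=\frac{\beta(1+\alpha)}{\omega}.$$

The rate $n^{-\psi}$ is minimax when $\mu$ has a bounded density. This is due
to Yang \cite{y:99} for $\alpha=0$, and to Audibert and Tsybakov \cite{at:07}
for $\alpha>0$. General marginals are treated in \cite{km:21} for
$\beta\leq1$. Lecu\'e \cite{lec:06} reached this rate without knowing
$\alpha>0$ or $\beta$, by aggregating over sup-norm nets of H\"older
classes. His model $\cP_{\kappa,\beta}$ requires a bounded density and the
assumption MA($\kappa$) of \cite{tsy:04}. Up to the constant, MA($\kappa$)
is (M$_\alpha$) with $\alpha=1/(\kappa-1)$, together with $\mu(g=0)=0$.
(For $\alpha>0$, a density bounded from below leads to a faster minimax rate
\cite{at:07}. We do not study that rate.)

These results cannot be improved uniformly in $\pi$. However, the least
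favorable distribution changes with $n$, while a statistician who collects
more data keeps sampling from the same $\pi$. Bounds for fixed $\pi$ are
called {\it individual}; see \cite{al:98}, \cite{agk:00} and, for realizable
problems, \cite{bhmvy:21}. They can be smaller than minimax bounds, as in
regression over Sobolev classes \cite{blz:97}. The closest earlier results
concern $\alpha=0$. By Theorem 6.5 of \cite{dgl:96}, the excess risk of a
consistent plug-in rule is negligible compared with the $L^2$ error of the
underlying estimator of $\eta$. This yields $o(n^{-\psi})$ for $\alpha=0$,
but does not quantify the gain. Antos \cite{a:02} showed that the gain can be
arbitrarily small along a subsequence. To our knowledge, it was not known
whether the minimax rate can be beaten at every distribution when $\alpha>0$,
nor, for any $\alpha$, exactly which rates can be forced at all sample sizes.

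We obtain the following results.
\begin{enumerate}
\item One classifier satisfies $\sum_ne_n^{1/\psi}\leq C$ on
$\cP(\alpha,\beta)$ for all $\alpha,\beta>0$, and
$\sum_nn^{\psi-1}e_n\leq C$ on $\cP(0,\beta)$ for all $\beta>0$. It is
adaptive minimax, and $e_n=o(n^{-\psi})$ for every $\pi$ in these models.
\item No stronger summability condition can be guaranteed. Any nonincreasing
sequence for which the series converges is, up to a constant, a lower bound
at all $n$ for a single $\pi$. For $\alpha=0$ this holds with the uniform
design. For $\alpha>0$ it holds within the model of \cite{lec:06}, if the
constants of that model are large enough.
\item For $\alpha>0$ the gain does not follow from the entropy bound on which
\cite{lec:06} relies. There is a class with the same entropy bound on which
$n^{-\psi}$ itself is a lower bound at all $n$.
\end{enumerate}
The gain has a geometric source. A distribution which is least favorable for
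a given $n$ has $|g|$ of a prescribed order $t$ on a constant fraction of the
cube. The sets $\{t<|g|\leq2t\}$, for dyadic $t$, are disjoint, so their
volumes are summable. To exploit this we need a rule which pays only for the
cells relevant at level $t$. We also need to choose $t$ from the data, because
the volumes are unknown.

Section \ref{oracle} describes the classifier and gives risk bounds which use
no margin assumption. Section \ref{rates} contains the individual rates and
the lower bounds. All proofs are in Section \ref{proofs}.

\section{Oracle Inequalities}\label{oracle}

We work with {\it rules} $f$ taking values in $\{-1,0,1\}$, where $0$ means
abstention. The excess hinge risk of a rule is
$$H(f)=\int(|g|-gf)\,d\mu\in[0,2],$$
and a pointwise comparison gives $R(\sign f)-R^*\leq H(f)$.

We first explain how to select one rule from a family $\cF$ of $M$ rules,
using $m$ observations. Let $\mu_m$ be the empirical measure of the $X_i$
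and $A_m(f)=1-m^{-1}\sum_{i=1}^mY_if(X_i)$ the empirical hinge risk. Put
$$\delta=\frac{\log(6M^2m)}{m},\qquad
w(f,f')=\sqrt{\delta\,\mu_m(f\neq f')}+\delta.$$
We say that $f'$ {\it beats} $f$ if $A_m(f)-A_m(f')>10\,w(f,f')$. A minimizer
of $A_m$ is beaten by no rule. Among the unbeaten rules, we select a rule
$\check f$ for which $\mu_m(\check f\neq0)$ is smallest.

\begin{proposition}\label{select}
There is an absolute constant $C$ such that, for every $\pi$, every
$f\in\cF$ and every $0<s\leq1$,
$$\E H(\check f)\leq C\left(H(f)+\sqrt{\delta\,\mu(f\neq0,\ |g|\leq s)}
+\frac{\delta}{s}\right).$$
\end{proposition}
Under MA($\kappa$) and for $\delta\leq1$, the choice $s=\delta^{1/(2+\alpha)}$
gives the residual $\delta^{\kappa/(2\kappa-1)}$, which has the form found in
\cite{lec:06}. The feature we need is that $f$ is not charged for the noisy
region where it abstains. Pairwise comparisons with empirical variances were
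used for adaptation in \cite{tsy:04} and \cite{k:06}. Abstention was used to
obtain fast rates in \cite{bz:21}.

We now construct the family $\cF$. For integers $r\geq0$ and $l\geq1$, put
$b_r=\binom{r+d}{d}$, and let $\cT_{r,l}$ be the set of polynomials in $d$
variables with degree at most $r$ and coefficients in
$(8b_r)^{-1}\mathbb{Z}\cap[-2^l,2^l]$. Our {\it dictionary} is a list of rules
on $[0,1]^d$, with repetitions allowed, each having a length $\ell$. It
contains the three constant rules, with length $0$. For all $r,l$ and
$P\in\cT_{r,l}$, it contains the rule $\sign(P)\1_{\{|P|>1\}}$, with length
$r+l+\log{\rm Card}(\cT_{r,l})$. Thus
\begin{equation}\label{kraft}
\sum_fe^{-\ell(f)}\leq3+\sum_{r\geq0,\,l\geq1}e^{-r-l}\leq4.
\end{equation}

Let $\cQ_j$, $j\geq0$, be the nested partitions of $[0,1]^d$ into dyadic cubes
of side $2^{-j}$. We call $j$ the generation of these cubes. The dictionary is
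carried to each cube by translation and scaling. For $0<t\leq1$ and
$n'=\lceil n/2\rceil$, define the rule $\hat f_{j,t}$, separately on each
$Q\in\cQ_j$, as a minimizer over the dictionary of
\begin{equation}\label{crit}
\sum_{i\leq n':\,X_i\in Q}\big(t|f(X_i)|-Y_if(X_i)\big)+\frac{16\,\ell(f)}{t}.
\end{equation}
A minimizer exists, since the sum is bounded and only finitely many entries
have length below a given bound. All ties are broken in a fixed order. The
loss in (\ref{crit}) is the reject loss of Chow \cite{c:70}, and the penalty
is a code length as in \cite{bc:91}. Polynomial decision boundaries on dyadic
cells appear in \cite{bcdd:14}.

For $n\geq2$ we apply the selection procedure, with the last $m=n-n'$
observations, to
$$\cF=\left\{\hat f_{j,t}:\ 0\leq j\leq2\log_2n,\ \
t\in\{1,1/2,1/4,\ldots\},\ \ t\geq1/n\right\}.$$
Our classifier is $\tilde f_n=\sign(\check f)$, with $\tilde f_1=1$. It
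depends only on $d$.

To state its risk bound, put
$$\Phi(t)=\int|g|\1_{\{|g|\leq t\}}d\mu,\qquad
\Lambda=\max(1,16Ld^{\beta/2}),$$
and let $t_j$ be the integer power of $2$ such that
$\Lambda2^{-j\beta}\leq t_j<2\Lambda2^{-j\beta}$.

\begin{theorem}\label{master}
Let $\eta\in\Sigma(\beta,L)$. There are numbers $v_j\geq0$, depending only on
$\eta$, $\beta$ and $L$, such that $\sum_{j\geq0}v_j\leq C_1$ and, for every
marginal $\mu$, every $n\geq2$ and every $j\geq0$,
$$e_n(\tilde f,\pi)\leq C_1\left(\Phi(2t_j)
+\frac{v_j2^{jd}+2^{jd/2}\log n}{n\,t_j}\right).$$
The constant $C_1$ depends only on $\beta$ and $d$.
\end{theorem}
The sup-norm entropy of $\Sigma(\beta,L)$ at accuracy $t_j$ is of order
$2^{jd}$. In Theorem \ref{master} this entropy is multiplied by a summable
sequence.

\begin{remark}
If an integer $r_0$ with $\beta\leq r_0+1$ is known, the proof only needs the
entries of the dictionary with $r\leq r_0$ and $2^l\leq C(r_0,d)n$. With the
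dictionary restricted to these entries, the same bound holds, and exhaustive
search computes $\tilde f_n$ in time polynomial in $n$ for fixed $r_0$ and
$d$. The nets of \cite{lec:06} have size exponential in a power of $n$.
\end{remark}

\section{Individual Rates under Margin and Regularity
Assumptions}\label{rates}

Put $q=1/\psi$ if $\alpha>0$, and $q=1$ if $\alpha=0$. For a bounded sequence
$a=(a_n)_{n\geq1}$ of nonnegative numbers, let $\bar a_n=\sup_{k\geq n}a_k$ and
$$\|a\|=\Big(\sum_{n\geq1}n^{\psi q-1}\,\bar a_n^{\,q}\Big)^{1/q}
=\left\{\begin{array}{ll}
\big(\sum_n\bar a_n^{1/\psi}\big)^\psi&\mbox{ if }\alpha>0,\\[3pt]
\sum_nn^{\psi-1}\bar a_n&\mbox{ if }\alpha=0.
\end{array}\right.$$
Since $\psi q\leq1$ and $\bar a$ is nonincreasing,
\begin{equation}\label{weak}
(n^\psi\bar a_n)^q\leq2\sum_{n/2<k\leq n}k^{\psi q-1}\,\bar a_k^{\,q}.
\end{equation}
Hence $\|a\|<\infty$ implies both $a_n\leq2\|a\|n^{-\psi}$ and
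$a_n=o(n^{-\psi})$.

\begin{theorem}[{\bf Upper bound}]\label{upper}
Let $\alpha\geq0$ and $\beta>0$. There is a constant $C_2$, depending only on
$\alpha,\beta,L,c_0$ and $d$, such that
$$\big\|\big(e_n(\tilde f,\pi)\big)_{n\geq1}\big\|\leq C_2
\quad\mbox{for all }\pi\in\cP(\alpha,\beta).$$
In particular, $e_n(\tilde f,\pi)\leq2C_2n^{-\psi}$ uniformly over
$\cP(\alpha,\beta)$, and $n^\psi e_n(\tilde f,\pi)\to0$ for each $\pi$ in this
model.
\end{theorem}

\begin{theorem}[{\bf Lower bound}]\label{lower}
Let $\alpha\geq0$ and $\beta,L>0$. There are constants $c,c_0^*>0$, depending
only on $\alpha,\beta,L$ and $d$, with the following property. For every
nonincreasing sequence $a$ with $0<\|a\|<\infty$ and every classifier
$\hat f$, there is a distribution $\pi$ with $\eta\in\Sigma(\beta,L)$ such that
$$\PP\left(R(\hat f_n)-R^*\geq c\,\frac{a_n}{\|a\|}
\ \mbox{ for all }n\geq1\right)\geq\frac12.$$
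The marginal $\mu$ does not depend on $\hat f$. If $\alpha=0$, it is uniform
on $[0,1]^d$. If $\alpha>0$, it has a density bounded by $4^d$, and
$\mu(|g|\leq t)\leq c_0^*t^\alpha$ for all $t>0$.
\end{theorem}
The minimax lower bound at sample size $N$ is the special case
$a_n=\1_{\{n\leq N\}}$. Together, the two theorems identify the individual
lower rates, both at all large sample sizes and along subsequences.

\begin{corollary}\label{charac}
Let $\alpha\geq0$ and $\beta>0$, and assume $c_0\geq c_0^*$ if $\alpha>0$. Let
$a$ be a positive nonincreasing sequence.
\begin{enumerate}
\item Every classifier $\hat f$ has $\liminf_ne_n(\hat f,\pi)/a_n>0$ for some
$\pi\in\cP(\alpha,\beta)$ if and only if $\|a\|<\infty$.
\item Every classifier $\hat f$ has $\limsup_ne_n(\hat f,\pi)/a_n>0$ for some
$\pi\in\cP(\alpha,\beta)$ if and only if $\liminf_nn^\psi a_n=0$.
\end{enumerate}
The same holds for every submodel containing the distributions of Theorem
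\ref{lower}.
\end{corollary}
In particular, the corollary applies to the model $\cP_{\kappa,\beta}$ of
\cite{lec:06}, for $\kappa>1$, when its margin constant and density bound are
large enough. For $\alpha=0$, the second statement is essentially the
combination of \cite{a:02} and \cite{dgl:96} recalled above.

For example, the sequences
$$\big(n(\log n)^\theta\big)^{-\psi}\quad(\alpha>0),\qquad\qquad
n^{-\psi}(\log n)^{-\theta}\quad(\alpha=0)$$
can be forced at all large $n$ if and only if $\theta>1$. The exponent $q$
jumps at $\alpha=0$. The reason is that (M$_\alpha$), for $\alpha>0$, can be
saturated at all levels $t$ at once, so that only the volumes of the sets
$\{t<|g|\leq2t\}$ are constrained by a sum. For $\alpha=0$ their probabilities
are constrained in the same way.

The proof of the rate $n^{-\psi}$ in \cite{lec:06} uses the H\"older class
only through its entropy. The next result shows that this information gives
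no gain at a fixed distribution.

\begin{proposition}\label{entropy}
Let $\alpha,\beta>0$ and let $\mu$ be uniform on $[0,1]^d$. There are
constants $c,c_0>0$ and a class $\Sigma$ of measurable conditional probability
functions with the following properties. For every $\epsilon>0$, the sup-norm
$\epsilon$-entropy of $\Sigma$ is at most $2\epsilon^{-d/\beta}$. Every
$\eta\in\Sigma$ satisfies $\mu(|g|\leq t)\leq c_0t^\alpha$ for all $t>0$. For
every classifier $\hat f$, some $\eta\in\Sigma$ gives
$e_n(\hat f,\pi)\geq cn^{-\psi}$ for all $n\geq1$.
\end{proposition}

\section{Proofs}\label{proofs}

In each proof, $C$ denotes a constant which may change from line to line and
depends only on the parameters allowed in the statement. The volume of a cube
$Q$ is denoted by $|Q|$.

\medskip
{\bf Proof of Proposition \ref{select}.} By Bernstein's inequality, the mean
of $m$ i.i.d.\ variables with variance at most $\sigma^2$, and within $b$ of
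their expectation, deviates from it by more than
$\sqrt{2\sigma^2\delta}+2b\delta/3$ with probability at most $2e^{-m\delta}$.
For each ordered pair $(f',f'')$ in $\cF$, apply this to
$Y(f'(X)-f''(X))$ and to the indicators of the two sets $\{f'\neq f''\}$ and
$\{f'\neq f'',f''\neq0\}$. Outside an event of probability at most
$6M^2e^{-m\delta}=1/m$, all these sets $S$ satisfy
\begin{equation}\label{sets}
|\mu_m(S)-\mu(S)|\leq\mu(S)/2+2\delta,
\end{equation}
and all pairs satisfy
$$|A_m(f')-A_m(f'')-H(f')+H(f'')|
\leq3\sqrt{\delta\mu(f'\neq f'')}+3\delta\leq9\,w(f',f'').$$
The last step uses $\mu(S)\leq2\mu_m(S)+4\delta$. We work on this event. If
$f''$ beats $f'$, then $H(f')-H(f'')>w(f',f'')$. Otherwise
$H(f')-H(f'')\leq19\,w(f',f'')$.

Start from $f$, and repeatedly move to a rule which beats the current one.
Since $A_m$ decreases, we stop at an unbeaten rule $f'$. The total decrease of
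$H$ along the way is at most $H(f)$. The triangle inequality therefore gives
$\sqrt{\delta\mu_m(f\neq f')}\leq H(f)$. By the definition of $\check f$,
$$\mu_m(\check f\neq0)\leq\mu_m(f'\neq0)\leq\mu_m(f\neq0)+H(f)^2/\delta.$$
Consequently
$\mu_m(\check f\neq0,f=0)\leq\mu_m(\check f=0,f\neq0)+H(f)^2/\delta$.
With $S=\{\check f\neq f,f\neq0\}$, this and (\ref{sets}) give
$$\mu_m(\check f\neq f)\leq2\mu_m(S)+H(f)^2/\delta
\leq4\mu(S)+4\delta+H(f)^2/\delta.$$
Put $p=\mu(f\neq0,|g|\leq s)$. At a point of $S$, one of $f$ and $\check f$
differs from $\sign(g)$. Hence $\mu(S)\leq p+(H(\check f)+H(f))/s$. Since $f$
does not beat $\check f$,
$$H(\check f)\leq20H(f)+57\delta+38\sqrt{\delta p}
+38\sqrt{\delta(H(\check f)+H(f))/s}.$$
The last term is at most $(H(\check f)+H(f))/2+722\,\delta/s$. Rearranging
gives the claimed bound on our event. Its complement contributes at most
$2/m\leq2\delta/s$ to the expectation. \qed

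\medskip
Theorem \ref{master} rests on two lemmas. The first concerns a single cube. It
shows that the minimizer of (\ref{crit}) profits from a margin larger than
$t$, although its penalty is tuned to $t$.

\begin{lem}\label{local}
Let $Q\in\cQ_j$ and $0<t\leq1$. Let $f_Q$ be an entry of the dictionary on $Q$
such that
\begin{equation}\label{reference}
f_Q=\sign(g)\ \mbox{ on }Q\cap\{|g|>2t\},\qquad
f_Q=0\ \mbox{ on }Q\cap\{|g|\leq t/2\}.
\end{equation}
Put $T_Q=\max(t,\inf_Q|g|)$, $W_Q=t\,\mu(Q\cap\{t/2<|g|\leq2t\})$ and
$$\Delta_Q(f)=\int_Q\max(|g|,t)\1_{\{f\neq f_Q\}}d\mu.$$
Then
$$\E\Delta_Q(\hat f_{j,t})\leq24W_Q
+\frac{64}{n'}\left(\frac{\ell(f_Q)}{t}+\frac{\log4}{T_Q}\right).$$
\end{lem}

{\bf Proof.} For an entry $f$ of the dictionary, let
$$Z(f)=\big(t|f(X)|-t|f_Q(X)|-Y(f(X)-f_Q(X))\big)\1_{\{X\in Q\}},$$
and let $Z_i(f)$ be its value at $(X_i,Y_i)$. We have
$|Z(f)|\leq2\cdot\1_{\{X\in Q,f(X)\neq f_Q(X)\}}$, so
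$\E Z(f)^2\leq4\Delta_Q(f)/T_Q$. At a point of $Q$ where $f\neq f_Q$, the
conditional mean of $Z(f)$ is at least $|g|/2$ if $|g|>2t$, at least $t/2$ if
$|g|\leq t/2$, and at least $-5t\geq\max(|g|,t)/2-6t$ otherwise. Thus
$\E Z(f)\geq\Delta_Q(f)/2-6W_Q$.

Take $\lambda=T_Q/16$. Since $e^y\leq1+y+y^2$ for $y\leq1$,
$$\E e^{-\lambda Z(f)}\leq\exp\big(-\lambda(\Delta_Q(f)/4-6W_Q)\big).$$
Therefore the variables
$$U(f)=\lambda n'\big(\Delta_Q(f)/4-6W_Q\big)
-\lambda\sum_{i\leq n'}Z_i(f)-\ell(f)$$
satisfy $\E e^{U(f)}\leq e^{-\ell(f)}$. Let $\hat f$ be the minimizer of
(\ref{crit}). By (\ref{kraft}) and Jensen's inequality,
$\E U(\hat f)\leq\log4$. Minimality gives
$\sum_iZ_i(\hat f)\leq16(\ell(f_Q)-\ell(\hat f))/t$. As $T_Q\geq t$, it follows
that
$$\lambda\sum_{i\leq n'}Z_i(\hat f)+\ell(\hat f)\leq\frac{T_Q}{t}\,\ell(f_Q).$$
Hence $\lambda n'(\E\Delta_Q(\hat f)/4-6W_Q)\leq\log4+T_Q\ell(f_Q)/t$, which is
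the claim. \qed

\medskip
Now let $\eta\in\Sigma(\beta,L)$, and write $M_Q=\sup_Q|g|$. We call
$Q\in\cQ_j$ {\it flat} if $M_Q\leq2t_j$, {\it clear} if $\inf_Q|g|>2t_j$, and
{\it critical} otherwise. Since $(t_j)$ is nonincreasing, dyadic subcubes of a
clear cube are clear. By the choice of $\Lambda$, each $Q\in\cQ_j$ carries a
Taylor polynomial $P_Q$ of $g$, of degree at most $\lfloor\beta\rfloor$, with
\begin{equation}\label{taylor}
\sup_Q|g-P_Q|\leq2Ld^{\beta/2}2^{-j\beta}\leq t_j/8.
\end{equation}
We define
\begin{equation}\label{vj}
v_j=\sum_{Q\in\cQ_j\ {\rm critical}}|Q|\left(1+\log\frac{M_Q}{t_j}\right)
+\sum_{Q\in\cQ_j\ {\rm clear}}|Q|\,\frac{t_j}{\inf_Q|g|}.
\end{equation}
The second lemma bounds the sum of these numbers. Its first step, from
porosity to a packing condition, is a standard device of geometric measure
theory (see \cite{ds:93}).

\begin{lem}\label{packing}
We have $\sum_{j\geq0}v_j\leq C$, where $C$ depends only on $\beta$ and $d$.
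\end{lem}

{\bf Proof.} On the finite dimensional space of polynomials of degree at most
$\lfloor\beta\rfloor$ on $[0,1]^d$, the sup-norm of the gradient is bounded by
a constant times the sup-norm. So there is an integer $h\geq3/\beta$,
depending only on $\beta$ and $d$, with the following property. For every such
polynomial $P$, every $Q\in\cQ_j$ has a subcube $Q'\in\cQ_{j+h}$ on which
$|P|\geq\sup_Q|P|/2$.

Let $Q\in\cQ_j$ be critical, and take $P=P_Q$. By (\ref{taylor}),
$\sup_Q|P_Q|>15t_j/8$, and so
$$\inf_{Q'}|g|\geq\frac{15}{16}t_j-\frac18t_j>\frac{t_j}{2}
\geq4\cdot2^{-h\beta}t_j\geq2t_{j+h}.$$
Thus $Q'$ is clear. Let $Q^*$ be the maximal clear cube containing $Q'$.
Neither $Q$ nor its ancestors are clear, so $Q^*\subset Q$, and the generation
of $Q^*$ lies between $j+1$ and $j+h$. Hence $|Q|\leq2^{hd}|Q^*|$, and a given
$Q^*$ arises from at most $h$ critical cubes. Maximal clear cubes are
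disjoint. It follows that, for every dyadic cube $B$,
\begin{equation}\label{carleson}
\sum_{Q\subseteq B,\ Q\ {\rm critical}}|Q|\leq h2^{hd}|B|,
\end{equation}
where the sum runs over all generations.

We next handle the logarithm in (\ref{vj}). For a critical $Q\in\cQ_j$, let
$N(Q)\geq1$ be the number of critical cubes containing $Q$. Let $i<j$ be the
largest integer with $2t_i\geq M_Q$; it exists because $t_0\geq1$. The cubes of
generations $i+1,\ldots,j$ which contain $Q$ are neither flat nor clear, so
$N(Q)\geq j-i$. Also $M_Q/t_j\leq2t_i/t_j\leq4\cdot2^{(j-i)\beta}$. Therefore
$1+\log(M_Q/t_j)\leq CN(Q)$. Two applications of (\ref{carleson}) give
$$\sum_{Q\ {\rm critical}}|Q|N(Q)
=\sum_{B\ {\rm critical}}\ \sum_{Q\subseteq B,\ Q\ {\rm critical}}|Q|
\leq(h2^{hd})^2.$$

Finally, a clear cube $Q\in\cQ_j$ lies in a maximal clear cube $Q^*$ of some
generation $i\leq j$. Then $t_j/\inf_Q|g|\leq t_j/(2t_i)\leq2^{-(j-i)\beta}$.
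So the clear cubes contribute at most
$\sum_{Q^*}|Q^*|/(1-2^{-\beta})\leq1/(1-2^{-\beta})$ to $\sum_jv_j$. \qed

\medskip
{\bf Proof of Theorem \ref{master}.} We use the numbers (\ref{vj}), which are
summable by Lemma \ref{packing}. Fix $j$ and write $t=t_j$. If $t>1$, then
$\Phi(2t)=\int|g|d\mu$ bounds every excess risk. If $t\leq1$, and either
$t<1/n$ or $j>2\log_2n$, then $2^{jd/2}\log n/(nt)\geq\log2$. The bound is
trivial in these cases, so we may assume that $\hat f_{j,t}\in\cF$.

We choose rules $f_Q$ satisfying (\ref{reference}). On a flat cube take
$f_Q=0$. On a clear cube $g$ has constant sign, by continuity, and we take
$f_Q$ equal to this sign. In both cases $\ell(f_Q)=0$.

On a critical cube, let $r=\lfloor\beta\rfloor$ and express $P_Q/t$ in the
coordinates which map $Q$ to the unit cube. By (\ref{taylor}) and equivalence
of norms, its coefficients are bounded by $CM_Q/t$. Rounding them to
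$(8b_r)^{-1}\mathbb{Z}$ changes the polynomial by at most $1/8$ on the cube.
We obtain $P\in\cT_{r,l}$, with $2^l\leq CM_Q/t$, such that $|P-g/t|\leq1/4$
on $Q$. The rule $f_Q=\sign(P)\1_{\{|P|>1\}}$ satisfies (\ref{reference}), and
$$\ell(f_Q)\leq r+l+b_r\log(16b_r2^l+1)\leq C\big(1+\log(M_Q/t)\big).$$

Put $\Gamma=\Phi(2t)+v_j2^{jd}/(nt)$. Since $\sum_QW_Q\leq2\Phi(2t)$, Lemma
\ref{local} and (\ref{vj}) give
$$\sum_{Q\in\cQ_j\ {\rm not\ flat}}\E\Delta_Q(\hat f_{j,t})\leq C\Gamma,\qquad
\sum_{Q\in\cQ_j}\E\Delta_Q(\hat f_{j,t})
\leq C\left(\Gamma+\frac{2^{jd}}{nt}\right).$$
The set $\{|g|>2t\}$ meets no flat cube. Hence, by (\ref{reference}),
$$H(\hat f_{j,t})\leq2\Phi(2t)
+2\sum_{Q\in\cQ_j\ {\rm not\ flat}}\Delta_Q(\hat f_{j,t}),$$
$$\mu(\hat f_{j,t}\neq0,\ |g|\leq t/2)
\leq\frac1t\sum_{Q\in\cQ_j}\Delta_Q(\hat f_{j,t}).$$
Apply Proposition \ref{select} conditionally on the first $n'$ observations,
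with $f=\hat f_{j,t}$ and $s=t/2$, and then use Jensen's inequality. We get
$$e_n(\tilde f,\pi)\leq C\left(\Gamma+\sqrt{\frac{\delta\Gamma}{t}}
+\sqrt{\frac{\delta2^{jd}}{nt^2}}+\frac{\delta}{t}\right).$$
Since $\sqrt{\delta\Gamma/t}\leq\Gamma+\delta/t$ and $\delta\leq C(\log n)/n$,
the theorem follows. \qed

\medskip
{\bf Proof of Theorem \ref{upper}.} Write $e_n=e_n(\tilde f,\pi)\leq1$ and
$u_j=2^{j\psi\omega}\Phi(2t_j)$. We have $1/t_j\leq2^{j\beta}$ and
$\beta+d=(1-\psi)\omega$, and $(\log n)/n$ decreases for $n\geq3$. So Theorem
\ref{master} gives, for all $n\geq3$ and $j\geq0$,
\begin{equation}\label{tradeoff}
\bar e_n\leq C2^{-j\psi\omega}
\left(u_j+\big(v_j+2^{-jd/2}\log n\big)\frac{2^{j\omega}}{n}\right).
\end{equation}

Suppose $\alpha>0$. Then $\Phi(t)\leq c_0t^{1+\alpha}$, so $u_j\leq C$. Put
$$n_j=\big\lceil(v_j+2^{-jd/4})2^{j\omega}\big\rceil+2.$$
As $\log n_j\leq C(j+1)$, inequality (\ref{tradeoff}) yields
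$\bar e_{n_j}\leq C_*2^{-j\psi\omega}$ for some constant $C_*\geq1$. If
$\bar e_n>0$, there is $j\geq1$ with
$C_*2^{-j\psi\omega}<\bar e_n\leq C_*2^{-(j-1)\psi\omega}$, and then $n<n_j$.
Therefore
$$\sum_{n\geq1}\bar e_n^{1/\psi}\leq C\sum_{j\geq1}n_j2^{-j\omega}
\leq C\sum_{j\geq1}\big(v_j+2^{-jd/4}+2^{-j\omega}\big)\leq C.$$

Suppose $\alpha=0$. Then $\psi\omega=\beta$, and summing a geometric series
gives
$$\sum_{j\geq0}u_j\leq\int_{\{g\neq0\}}|g|
\sum_{j\geq0:\ 2^{j\beta}\leq4\Lambda/|g|}2^{j\beta}\,d\mu
\leq\frac{4\Lambda}{1-2^{-\beta}}.$$
For $n\geq3$ with $2^{j\omega}\leq n<2^{(j+1)\omega}$, inequality
(\ref{tradeoff}) gives
$$n^\psi\bar e_n\leq C\big(u_j+v_j+(j+1)2^{-jd/2}\big).$$
The sum of $1/n$ over this range is at most $C$. Summing over $j$, we obtain
$\sum_nn^{\psi-1}\bar e_n\leq C$.

The last assertions of the theorem follow from (\ref{weak}). \qed

\medskip
For the lower bounds we place independent random signs at infinitely many
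scales, as in \cite{agk:00} and \cite{a:02}. An exponential inequality lets us
treat all sample sizes at once. Put $\gamma=\min(\alpha\beta,d/2)$ if
$\alpha>0$, and $\gamma=d/2$ if $\alpha=0$. Fix $j_0\geq1$, depending only on
$\alpha,\beta$ and $d$, such that
\begin{equation}\label{jzero}
\sum_{j\geq j_0}\big(2^{-j\gamma}+2^{-jd}\big)\leq2^{-d-1},\qquad
\sum_{j\geq j_0}2^{j\omega}\exp\big(-2^{jd/2}/32\big)\leq\frac12.
\end{equation}

\begin{lem}\label{signs}
Let $\mu$ be a marginal and $0<c_1\leq1/2$. For each $j\geq j_0$, let
${\cal B}_j$ be a family of $N_j\geq2^{jd/2}$ sets, each of $\mu$-measure
$m_j\geq2^{-j(\alpha\beta+d)}$. Assume that all the sets of all the families
are disjoint. For $Q\in{\cal B}_j$, let $\varphi_Q$ take values in $[0,1]$,
vanish outside $Q$, and satisfy $\mu(\varphi_Q=1)\geq2^{-d}m_j$. Let $g_0$
take values in $[-1,1]$ and vanish on all these sets. For signs
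$\sigma=(\sigma_Q)$, put
$$g_\sigma=g_0+c_1\sum_{j\geq j_0}2^{-j\beta}
\sum_{Q\in{\cal B}_j}\sigma_Q\varphi_Q.$$
For every classifier $\hat f$ there is $\sigma$ such that, under the
distribution given by $\mu$ and $g_\sigma$, with probability at least $1/2$,
$$R(\hat f_n)-R^*\geq c_12^{-d-6}\,N_jm_j2^{-j\beta}
\quad\mbox{for all }j\geq j_0\mbox{ and all }n\leq2^{2j\beta}/m_j.$$
\end{lem}

{\bf Proof.} Draw the signs independently and uniformly. Fix $j$ and
$n\leq2^{2j\beta}/m_j$, and put $\tau=c_1^22^{-2j\beta}$, so that
$nm_j\tau\leq1/4$. For $Q\in{\cal B}_j$, let $\hat\sigma_Q$ be a value which
$\hat f_n$ takes on at least half of the $\mu$-measure of $\{\varphi_Q=1\}$.
Let $V$ be the number of $Q\in{\cal B}_j$ with $\hat\sigma_Q\neq\sigma_Q$. Then
\begin{equation}\label{errors}
R(\hat f_n)-R^*\geq c_12^{-j\beta}\,2^{-d-1}m_j\,V.
\end{equation}

The likelihood factorizes over the sets $Q$, so the signs are independent
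given $D_n$. Let $p_Q=\min_{s=\pm1}\PP(\sigma_Q=s|D_n)$. Then
$$\E[e^{-V}|D_n]\leq\prod_{Q\in{\cal B}_j}(1-p_Q/2).$$
Given $X_1,\ldots,X_n$, the variables $p_Q$ are independent. The conditional
mean of $p_Q$ is the Bayes error for testing $\sigma_Q=1$ against
$\sigma_Q=-1$. By Le Cam's inequality (\cite{tsy:09}, Lemma 2.3), this error
is at least a quarter of the squared Hellinger affinity of the two laws. Hence
$$\E[p_Q|X_1,\ldots,X_n]\geq
\frac14\prod_{i\leq n:\,X_i\in Q}\big(1-\tau\varphi_Q(X_i)^2\big)
\geq\frac{1-\tau n_Q}{4},$$
where $n_Q$ is the number of sample points in $Q$. The variable
$B=\sum_{Q\in{\cal B}_j}n_Q$ is binomial with parameters $n$ and $N_jm_j$.
Using $e^{\tau/8}-1\leq\tau/4$, we get
$$\E e^{-V}\leq e^{-N_j/8}\,\E e^{\tau B/8}
\leq\exp\big(-N_j/8+nN_jm_j\tau/4\big)\leq e^{-N_j/16}.$$
By Markov's inequality, $\PP(V\leq N_j/32)\leq e^{-N_j/32}$.

For each $j$ there are at most $2^{2j\beta}/m_j\leq2^{j\omega}$ values of $n$
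to consider. By (\ref{jzero}), with probability at least $1/2$ over the signs
and the observations, $V>N_j/32$ for all these pairs $(j,n)$. By Fubini's
theorem, the same holds for some fixed $\sigma$. We conclude with
(\ref{errors}). \qed

\medskip
{\bf Proof of Theorem \ref{lower}.} By homogeneity we may assume $\|a\|=1$, so
that $a_n\leq1$. Let $\Theta\geq2^{j_0(\psi\omega+d/2)}$ be a constant, to be
fixed in the first step.

{\it Step 1: volumes.} If $\alpha>0$, put, for $j\geq j_0$,
$$\nu_j={\rm Card}\{n:a_n>\Theta2^{-(j+1)\psi\omega}\},\qquad
y_j=\nu_j2^{-j\omega}.$$
Exchanging the sums gives
$\sum_jy_j\leq C\sum_n(a_n/\Theta)^{1/\psi}=C\Theta^{-1/\psi}$. If $\alpha=0$,
put
$$\nu_j=\lceil2^{(j-1)\omega}\rceil,\qquad y_j=2^{j\beta}a_{\nu_j}/\Theta.$$
Then $y_j\leq2^\beta\nu_j^\psi a_{\nu_j}/\Theta$. Since $\omega>1$, the
intervals $(\nu_j/2,\nu_j]$ have bounded overlap, and (\ref{weak}) gives
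$\sum_jy_j\leq C/\Theta$. In both cases $C$ does not depend on $\Theta$ or $a$.
We fix $\Theta$ so large that $\sum_jy_j\leq2^{-d-1}$, and set
$$N_j=\big\lceil(y_j+2^{-j\gamma})2^{jd}\big\rceil.$$
By (\ref{jzero}), $\sum_{j\geq j_0}N_j2^{-jd}\leq2^{-d}$. Moreover
$2^{jd/2}\leq N_j\leq2^{jd}$. We can therefore choose, for
$j=j_0,j_0+1,\ldots$ in turn, a family ${\cal B}_j$ of $N_j$ cubes of $\cQ_j$
in $[0,1/2)^d$, disjoint from those chosen before. Indeed, at each stage the
unused part of $[0,1/2)^d$ is a union of cubes of $\cQ_j$ and has enough volume.

{\it Step 2: the functions.} Let $\varphi:\mathbb{R}^d\to[0,1]$ be infinitely
differentiable, with compact support in $(0,1)^d$, and equal to $1$ on
$[1/4,3/4]^d$. For a cube $Q$, let $\varphi_Q$ be its copy translated and scaled
to $Q$. We call the image of $[1/4,3/4]^d$ the {\it core} of $Q$. Put
$Q_0=[1/2,1]^d$ and $g_0=c_12^{-\beta}\varphi_{Q_0}$, and define $g_\sigma$ as
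in Lemma \ref{signs}.

Let $r=\lfloor\beta\rfloor<\beta$. The derivatives of order at most $r$ of the
terms of generation $j$ are bounded by $Cc_12^{-j(\beta-r)}$, and these terms
have disjoint supports. So the series converges in $C^r(\mathbb{R}^d)$. The
derivatives of order $r$ of each term are $(\beta-r)$-H\"older with constant
$Cc_1$, and at most two terms contribute to an increment between two given
points. By Taylor's formula, $(1+g_\sigma)/2\in\Sigma(\beta,L)$ for all
$\sigma$, once $c_1=c_1(\beta,L,d)\leq1/2$ is small enough.

{\it Step 3: the case $\alpha>0$.} Let $\mu$ put the mass
$m_j=2^{-j\alpha\beta}/N_j$ uniformly on the core of each $Q\in{\cal B}_j$. By
(\ref{jzero}) these masses sum to less than $1$. We put the remaining mass
uniformly on the core of $Q_0$. The density is at most $4^d$ on this last core,
and at most $2^d2^{-j\alpha\beta}/2^{-j\gamma}\leq2^d$ on the others. For
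$t<c_12^{-\beta}$,
$$\mu(|g_\sigma|\leq t)
=\sum_{j\geq j_0:\ c_12^{-j\beta}\leq t}2^{-j\alpha\beta}
\leq\frac{(t/c_1)^\alpha}{1-2^{-\alpha\beta}}.$$
For larger $t$, this probability is at most $1\leq(2^\beta t/c_1)^\alpha$. These
two bounds define $c_0^*$.

The assumptions of Lemma \ref{signs} hold. Given $n$ with $a_n>0$, let $j$ be
the smallest integer $j\geq j_0$ such that $a_n>\Theta2^{-(j+1)\psi\omega}$. As
$a$ is nonincreasing,
$$n\leq\nu_j\leq N_j2^{j(\omega-d)}=2^{2j\beta}/m_j.$$
Moreover $N_jm_j2^{-j\beta}=2^{-j\psi\omega}\geq a_n/\Theta$. This follows from
the minimality of $j$ if $j>j_0$, and from the lower bound on $\Theta$ if
$j=j_0$. Lemma \ref{signs} gives the result with $c=c_12^{-d-6}/\Theta$.

{\it Step 4: the case $\alpha=0$.} Let $\mu$ be uniform. Lemma \ref{signs}
applies with $m_j=2^{-jd}$, and $2^{2j\beta}/m_j=2^{j\omega}$. Given $n$, let
$j$ be the smallest integer $j\geq j_0$ such that $n\leq2^{j\omega}$. If
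$j>j_0$, then $n\geq\nu_j$, and so
$$N_jm_j2^{-j\beta}\geq y_j2^{-j\beta}=a_{\nu_j}/\Theta\geq a_n/\Theta.$$
If $j=j_0$, then $N_jm_j2^{-j\beta}\geq2^{-j_0(\beta+d/2)}\geq a_n/\Theta$. The
result follows, again with $c=c_12^{-d-6}/\Theta$. \qed

\medskip
{\bf Proof of Corollary \ref{charac}.} If $\|a\|<\infty$, Theorem \ref{lower}
gives $\pi$ with $e_n(\hat f,\pi)\geq ca_n/(2\|a\|)$ for all $n$. Conversely,
suppose that $\liminf_ne_n(\tilde f,\pi)/a_n>0$ for some $\pi$ in the model.
Then $a_n=O(e_n(\tilde f,\pi))$, and $\|a\|<\infty$ by Theorem \ref{upper}. This
proves the first statement.

If $\liminf_nn^\psi a_n>0$, then $e_n(\tilde f,\pi)/a_n\to0$ for every $\pi$ in
the model, by Theorem \ref{upper}. Otherwise, choose $n_1<n_2<\cdots$ with
$n_i^\psi a_{n_i}\leq2^{-i}$, and put $a'_n=\sum_ia_{n_i}\1_{\{n\leq n_i\}}$.
The sequence $(\1_{\{n\leq N\}})_n$ has norm at most $CN^\psi$. Since $q\geq1$,
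Minkowski's inequality gives $\|a'\|<\infty$. The sequence $a'$ is
nonincreasing and $a'_{n_i}\geq a_{n_i}$. Applying Theorem \ref{lower} to $a'$
proves the second statement. \qed

\medskip
{\bf Proof of Proposition \ref{entropy}.} For $j\geq j_0$, take $N_j=2^{jd}$
measurable subsets of $[0,1]^d$, each of volume $m_j=2^{-j(\alpha\beta+d)}$. By
(\ref{jzero}), all of them can be chosen disjoint. Let $\varphi_Q=\1_Q$ and
$c_1=1/2$, and let $g_0$ be $1/2$ outside these sets and $0$ on them. Let
$\Sigma$ be the class of all the functions $(1+g_\sigma)/2$.

The signs of the families with $2^{-j\beta}>\epsilon$ determine an element of
$\Sigma$ up to $\epsilon$ in sup-norm. There are at most $2\epsilon^{-d/\beta}$
such signs, which gives the entropy bound. The margin condition follows from
the same geometric sum as in Step 3 above. Given $n$, let $j$ be the smallest
integer $j\geq j_0$ with $n\leq2^{j\omega}=2^{2j\beta}/m_j$. Then
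$$N_jm_j2^{-j\beta}=2^{-j\psi\omega}\geq2^{-j_0\psi\omega}n^{-\psi},$$
and Lemma \ref{signs} gives the lower bound. \qed

\end{document}
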